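# Minimax Rates for Trajectory Prediction in Second-Order Interacting Agent Systems with Multivariable Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interaction kernels are usually learned in order to predict trajectories, and the standard guarantee bounds the prediction error by the kernel error. We determine how far this can be improved for second-order systems whose energy and alignment kernels are $s$-smooth functions of $D\ge2$ pairwise features. With $M$ noisy observations the kernels are learned with squared error $M^{-2s/(2s+D)}$. We prove that, up to logarithms, the minimax squared prediction error lies between $M^{-(2s+1)/(2s+D)}$ and $M^{-2s/(2s+D-1)}$, and that both ends are attained for every $D$. For $s\ge2$ the features of anticipation dynamics attain the fast end, while distance and relative speed attain the slow end. The number of variables therefore does not determine the prediction rate. For snapshot data the results are sharp at every noise level, including zero.

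## 1. Introduction

Models of flocks, schools and crowds often let the influence of one agent on another depend on more than their distance, for instance on bearing, relative speed or rate of approach. Miller, Tang, Zhong and Maggioni [1] developed a learning theory for such models. Its basic case is

$$\dot x_i=v_i,\qquad \dot v_i=\frac1N\sum_{j\ne i}\Big[\phi^E(z_{ij})(x_j-x_i)+\phi^A(z_{ij})(v_j-v_i)\Big],\tag{1.1}$$

where $z_{ij}\in\mathbb R^D$ lists known features of the pair $(i,j)$ and $\phi=(\phi^E,\phi^A)$ is unknown. From $M$ exact trajectories they estimate $\phi$ with squared error $(\log M/M)^{2s/(2s+D)}$ [1, §7.3]. They then bound the trajectory error by a kernel error using Grönwall's inequality [1, §8]. In their experiment on anticipation dynamics, however, the trajectories are about two digits more accurate than the kernels [1, §9.2].

We study the best possible prediction error. Let $\mathcal R_M$ be the minimax value of $\mathbb E\sup_{t\le T}|\widehat Y(t)-Y(t)|^2$ for a new random initial state, when the data have noise level $\sigma\in[0,1]$. Put

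$$h=\max\Big\{(\sigma^2/M)^{\frac1{2s+D}},\,M^{-\frac1D}\Big\},\qquad \gamma=\frac{2s}{2s+D-1}.\tag{1.2}$$

The usual nonparametric rate for the kernel is $h^{2s}$. Our main result is that, up to logarithmic factors,

$$h^{2s+1}\ \lesssim\ \mathcal R_M\ \lesssim\ h^{2s+\gamma}.\tag{1.3}$$

Prediction is thus always polynomially easier than learning the kernel, but by at most half a derivative. Neither end of (1.3) can be improved:

- The left end is attained for kernels of the displacement $x_j-x_i$ and, when $s\ge2$, for the features of anticipation dynamics.
- The right end is attained for symmetric features with $D-1$ combinations conserved in free flight, such as distance and relative speed.

The upper bounds hold for any number $L$ of observation times. The lower bounds hold when $L=1$ or $\sigma\ge M^{-s/D}$. For noiseless trajectories with any fixed $L$, recorded to $O(\log M)$ digits, we show separately that the rate is $M^{-(2s+1)/D}$ for displacement and anticipation features with $s\ge2$. For anticipation features with $s=2$, this replaces $M^{-2/3}$ by the optimal $M^{-5/2}$.

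Sections 2–4 describe the model and the inference problem. Section 5 states the spectral estimates behind the upper bounds of Section 6. Section 7 proves the lower bounds, Section 8 treats examples, and Appendix A proves the spectral estimates.

### 1.1 Comparison with existing work

Wang, Seroussi and Lu [2] proved that $M^{-2s/(2s+1)}$ is the minimax rate for estimating a radial kernel from noisy snapshots. Schötz and Siebel [3] and Yi, Balakrishnan and Mena [4] give minimax bounds for estimating general vector fields. These results concern the kernel or the field. We know of no earlier minimax analysis of prediction with multivariable interaction kernels.

The closest work on trajectories is by Koltchinskii, Sakhanenko and Cai [5], with lower bounds by Sakhanenko [6]. They showed that an integral curve of a directly observed noisy vector field is estimated at a rate with one dimension fewer. At fixed noise, the right end of (1.3) is the analogue of their rate. In (1.1), however, many trajectories pass through the same point of feature space, and a faster rate is possible when their directions spread.

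A gain of half a derivative is familiar from the X-ray transform and from velocity averaging [7]. These suggested the left end of (1.3), although our proof uses neither. Here the curves depend on the unknown kernel, and for anticipation features their spreading degenerates.

Our estimator adapts the iterated residual correction of Wasilkowski and Woźniakowski [8] and Krieg [9]. For integrals along a fixed family of parallel lines, with chosen sample points and $2s>D-1$, Heinrich and Sindambiwe [10] obtained the squared error $M^{-(2s+1)/D}$ up to logarithms. With independent exact samples and conserved features, we find a strictly slower rate.

## 2. Model description

Fix $N,d,D\ge2$, $s\ge1$ and $S,T>0$. Agent $i$ has state $y_i=(x_i,v_i)\in\mathbb R^{2d}$, and $Y=(X,V)$ collects all positions and velocities. Write

$$x_{ij}=x_j-x_i,\quad v_{ij}=v_j-v_i,\quad r_{ij}=|x_{ij}|,\quad q_{ij}=\langle x_{ij},v_{ij}\rangle,\quad z_{ij}=\mathcal V(y_i,y_j).$$

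System (1.1) reads $\dot Y=F_\phi(Y)=(V,f_\phi(Y))$, where $f_\phi$ is linear in $\phi$. Its solution is $Y^\phi(t)$, and initial states have law $\mu$.

Let $U\subset\mathbb R^D$ be a finite union of closed cubes of a grid. The admissible set $\mathcal K$ consists of all $\phi:\mathbb R^D\to\mathbb R^2$ that vanish outside $U$ and satisfy $\|\phi\|_{C^s}\le S$. For $s=1$ this is the Lipschitz norm, and for integers $s\ge2$ it is the classical $C^s$ norm. Let $H=L^2(U;\mathbb R^2)$, with norm $\|\cdot\|$. Its elements are extended by zero.

**Assumption 1.** The following conditions hold throughout.

- **(A1)** $\mu$ has a bounded, compactly supported density.
- **(A2)** $\mathcal V$ is locally Lipschitz. On $\{z_{12}\in U\}$, the distance $r_{12}$ is a Lipschitz function of $z_{12}$ and is at least some $R_0>0$. For each bounded set $B$ of states, $\operatorname{Leb}\{Y\in B:z_{12}\in E\}\le C_B|E|$ for all Borel $E\subset U$.
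- **(A3)** (Coercivity.) There is $c_0>0$ with $\mathbb E_\mu|f_g(Y)|^2\ge c_0\|g\|^2$ for all $g\in H$.

We call $z_{ij}=x_{ij}$ the *displacement features*, and $z_{ij}=(r_{ij},q_{ij})$ the *anticipation features*. The latter are those of [1, §9.2]. As in the estimation performed there, the kernels are not required to come from a potential.

We say that $\mathcal V$ has *$D-1$ conserved features* if $\mathcal V(y,y')=\mathcal V(y',y)$ and there is a smooth submersion $\Pi$, from a neighborhood of $U$ to $\mathbb R^{D-1}$, such that $\Pi(z_{12})$ is constant along free motion ($\phi=0$) while $z_{12}\in U$.

## 3. Preliminaries and notation

We write $a\lesssim b$ for $a\le Cb$, and $a\lessapprox b$ for $a\le C(\log M)^Cb$. The two-sided versions are $\asymp$ and $\approx$. Constants may depend on $N,d,T,L,s,S,U,\mathcal V,\mu$, but not on $M$, $\sigma$ or the kernel. We take $M$ large. With $\nu=h^{2s+D}$, definition (1.2) gives

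$$\max\{\sigma^2,h^{2s}\}=M\nu,\qquad M^{-1/D}\le h\le M^{-1/(2s+D)}.$$

### 3.1 Trajectory performance measurement

The fields $F_\psi$, $\psi\in\mathcal K$, have linear growth and are uniformly locally Lipschitz. Their flows $\Phi_t$ are therefore uniformly bi-Lipschitz on bounded sets for bounded times. Trajectories from $\operatorname{supp}\mu$ stay up to time $T$ in a ball $B$, on which every $F_\psi$ is $\Lambda$-Lipschitz. The law of $Y^\psi(t)$ has density at most $C\mathbf 1_B$. By (A2),

$$\mathbb E_\mu|f_g(Y^\psi(t))|^2\lesssim\|g\|^2.\tag{3.1}$$

Define the seminorm

$$\|g\|_\psi^2=\mathbb E_\mu\sup_{t\le T}\Big|\int_0^tf_g(Y^\psi(u))\,du\Big|^2\lesssim\|g\|^2 .$$

**Lemma 2.** *For $\phi,\psi\in\mathcal K$ and a common initial state in $\operatorname{supp}\mu$,*

$$\sup_{t\le T}|Y^\phi(t)-Y^\psi(t)|\asymp\sup_{t\le T}\Big|\int_0^tf_{\phi-\psi}(Y^\psi(u))\,du\Big|.$$

*Proof.* We have

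$$Y^\phi(t)-Y^\psi(t)=\int_0^t(0,f_{\phi-\psi}(Y^\psi))\,du+\int_0^t[F_\phi(Y^\phi)-F_\phi(Y^\psi)]\,du .$$

The last integrand has norm at most $\Lambda|Y^\phi-Y^\psi|$. Grönwall's inequality gives one bound and the triangle inequality gives the other. ∎

### 3.2 Function spaces

A *local system at scale $\epsilon$* is a family of $O(\epsilon^{-D})$ functions $e_\alpha\in H$ with $|e_\alpha|\lesssim\epsilon^{-D/2}$, whose supports have diameter $O(\epsilon)$ and bounded overlap. It satisfies $\|\sum c_\alpha e_\alpha\|^2\lesssim\sum c_\alpha^2$.

Subdivide the cubes of $U$ dyadically into cubes of side $\epsilon_j=2^{-j}\epsilon_0$. Let $H_j\subset H$ be the piecewise polynomials of degree at most $\lfloor s\rfloor$, with orthogonal projection $P_j$. The cubewise Legendre basis of $H_j$ is an orthonormal local system at scale $\epsilon_j$. For $\phi\in\mathcal K$ we have $\|\phi-P_j\phi\|_\infty\lesssim\epsilon_j^s$. Put $W_0=H_0$ and $W_j=H_j\ominus H_{j-1}$.

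For a matrix $G$, let $\|G\|_{(n)}$ be the sum of its $n$ largest singular values. This is a norm, bounded by both $n\|G\|_{\rm op}$ and $\sqrt n\|G\|_{\rm HS}$. On positive semidefinite matrices it is monotone and bounded by the trace.

## 4. Inference problem and learning approach

### 4.1 Problem setting

We observe exactly $M$ independent initial states $Y^{(m)}(0)\sim\mu$. At times $0=t_1<\dots<t_L\le T$ we also observe $(Y^{(m)}(t_l),\dot Y^{(m)}(t_l))$, with independent $N(0,\sigma^2)$ noise in each coordinate. The case $\sigma=0$ is the data model of [1]. The case $L=1$ is a snapshot model as in [2].

A predictor $\widehat Y$ is any measurable function of the data and of a new independent initial state $Y_0\sim\mu$. It need not solve a differential equation, and it may depend on $\mu$, $\sigma$ and $\mathcal K$. We set

$$\mathcal R_M=\inf_{\widehat Y}\sup_{\phi\in\mathcal K}\mathbb E\sup_{t\le T}|\widehat Y(t)-Y^\phi(t)|^2 .$$

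### 4.2 Estimating linear functionals

Our estimator uses only the states $Y^{(m)}=Y^{(m)}(0)$ and the accelerations $A^{(m)}$ observed at time zero. Split these into $O(\log^2M)$ batches of size $M'\asymp M/\log^2M$.

Define $\mathcal L$ on $H$ by $\langle\mathcal Lg,g'\rangle=\mathbb E_\mu\langle f_g,f_{g'}\rangle$. It is bounded and invertible by (3.1) and (A3). Given a bounded preliminary estimate $\varphi$, a function $e\in H$ and a fresh batch, put

$$\hat\ell(e)=\langle\varphi,e\rangle+\frac1{M'}\sum_{m\in\text{batch}}\big\langle A^{(m)}-f_\varphi(Y^{(m)}),\,f_{\mathcal L^{-1}e}(Y^{(m)})\big\rangle .$$

This is unbiased for $\langle\phi,e\rangle$. Since $\mathbb E_\mu|f_{\mathcal L^{-1}e}|^2\le\|e\|^2/c_0$, conditionally on earlier batches we have

$$\mathbb E|\hat\ell(e)-\langle\phi,e\rangle|^2\lesssim\frac{\sigma^2+\|\phi-\varphi\|_\infty^2}{M'}\,\|e\|^2.\tag{4.1}$$

**Lemma 3.** *There is an estimator $\varphi$, using $O(\log^2M)$ batches, with $\mathbb E\|\phi-\varphi\|_\infty^2\lessapprox h^{2s}$.*

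*Proof.* Choose $j$ with $\epsilon_j\asymp h\log^2M$, and let $\varphi_0=0$. Given $\varphi_k$, define each Legendre coefficient of $\varphi_{k+1}\in H_j$ as the median of $\hat\ell(e_\alpha)$ over $\lceil C\log M\rceil$ fresh batches, with $\varphi_k$ as preliminary estimate.

By the inequalities of Chebyshev and Hoeffding, with probability at least $1-M^{-2s}$ all coefficient errors are $O((\sigma+\|\phi-\varphi_k\|_\infty)/\sqrt{M'})$. On this event,

$$\|\phi-\varphi_{k+1}\|_\infty\le C\epsilon_j^s+C\frac{\sigma+\|\phi-\varphi_k\|_\infty}{(M'\epsilon_j^D)^{1/2}}\le C'\epsilon_j^s+\tfrac12\|\phi-\varphi_k\|_\infty .$$

The last step uses $M'\epsilon_j^D\gtrsim Mh^D\log^2M$, $Mh^D\ge1$ and $\sigma^2\le Mh^{2s+D}$. Stop after $\lceil s\log_2M\rceil$ steps and truncate the components to $[-S,S]$. The failure events contribute $O(M^{-2s}\log M)\lesssim h^{2s}$. ∎

From now on $\hat\ell$ uses this $\varphi$. The right side of (4.1) is then $\tilde\nu\|e\|^2$, where $\mathbb E\tilde\nu\lessapprox\nu$.

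## 5. Learning theory

We dominate $\|g\|_\psi^2$ by a quadratic form. Cut $[0,T]$ into intervals of a small fixed length $\tau_0$, and bisect them repeatedly until their length is at most $h$. Let $\mathcal I$ contain the intervals of all $O(\log M)$ generations. Along $Y^\psi$, define

$$\langle Q_\psi g,g\rangle=h\|g\|^2+\sum_{i\ne j}\sum_{I\in\mathcal I}\mathbb E_\mu\Big|\int_I\big[g^E(z_{ij})x_{ij}+g^A(z_{ij})v_{ij}\big]dt\Big|^2 .$$

Each interval $[0,t]$ splits into $O(\log M)$ members of $\mathcal I$ and a remainder of length at most $h$. Cauchy–Schwarz and (3.1) give

$$\|g\|_\psi^2\lessapprox\langle Q_\psi g,g\rangle\lessapprox\|g\|^2.\tag{5.1}$$

The leading eigenvectors of $Q_\psi$ are the kernel perturbations that most affect trajectories. The following proposition, proved in Appendix A, bounds their total effect.

**Proposition 4.** *Let $\psi\in\mathcal K$, let $(e_\alpha)$ be a local system at a scale $h^2\le\epsilon\le\epsilon_0$, and let $G=(\langle Q_\psi e_\alpha,e_\beta\rangle)_{\alpha,\beta}$. The following bounds hold uniformly in $\psi$, $\epsilon$ and $n\ge1$.*

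*(a) For every feature map, $\|G\|_{(n)}\lessapprox nh+\min\{n,\epsilon^{1-D}\}$.*

*(b) For displacement features, $\|G\|_{(n)}\lessapprox nh+\sqrt n\,h^{1-D/2}$.*

*(c) For anticipation features and $s\ge2$, $\|G\|_{(n)}\lessapprox nh+n^{1/6}\epsilon^{-2/3}$.*

## 6. Rate of convergence of the predicted trajectories

**Theorem 5.** *There is an estimator $\hat\phi\in\mathcal K$ such that*

$$\sup_{\phi\in\mathcal K}\mathbb E\sup_{t\le T}|Y^{\hat\phi}(t)-Y^\phi(t)|^2\lessapprox h^{2s+\gamma}.$$

*For displacement features, and for anticipation features with $s\ge2$, the same estimator achieves $h^{2s+1}$ in place of $h^{2s+\gamma}$.*

*Proof.* Let $\eta^2$ denote the claimed rate. We first estimate $\phi$ accurately along the trajectories of a given $\psi\in\mathcal K$, and then iterate.

*Step 1: one correction.* Consider the levels $j$ with $\epsilon_j^{2s}\ge h^{2s+1}$. For these, $\epsilon_j\ge h^2$ and $\epsilon_j^{2s}\ge\nu$. Set

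$$n_j=\min\{\dim W_j,\lceil\epsilon_j^{2s}/\nu\rceil\}\lesssim\min\{\epsilon_j^{-D},\epsilon_j^{2s}/\nu\}\le h^{-D}.$$

Let $u_{j,i}$ be orthonormal eigenvectors of the compression of $Q_\psi$ to $W_j$, with decreasing eigenvalues $\lambda_{j,i}$. Using a fresh batch, put

$$\tilde\phi=\sum_j\sum_{i\le n_j}\hat\ell(u_{j,i})\,u_{j,i}.$$

Let $g_j$ be the component of $\tilde\phi-\phi$ in $W_j$, and let $G_j$ be the matrix of $Q_\psi$ on $H_j$. The component of $\phi$ in $W_j$ has norm $O(\epsilon_j^s)$. Hence, conditionally on earlier batches,

$$\mathbb E\langle Q_\psi g_j,g_j\rangle\lesssim\tilde\nu\sum_{i\le n_j}\lambda_{j,i}+\epsilon_j^{2s}\lambda_{j,n_j+1}\le(\tilde\nu+\nu)\|G_j\|_{(n_j)}.$$

The term containing $\lambda_{j,n_j+1}$ is absent if $n_j=\dim W_j$.

We claim that $\nu\|G_j\|_{(n_j)}\lessapprox\eta^2$. Always $\nu n_jh\lesssim h^{2s+1}$. The remaining terms of Proposition 4 are bounded as follows.

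- In (a), $\min\{\epsilon_j^{2s},\nu\epsilon_j^{1-D}\}\le(\epsilon_j^{2s})^{1-\gamma}(\nu\epsilon_j^{1-D})^\gamma=\nu^\gamma=h^{2s+\gamma}$.
- In (b), $\nu\sqrt{n_j}\,h^{1-D/2}\lesssim h^{2s+1}$.
- In (c), $n_j\epsilon_j^{-4}\lesssim\min\{\epsilon_j^{-6},\epsilon_j^{2s-4}h^{-2s-2}\}\le h^{-6}$ because $s\ge2$. Thus $\nu n_j^{1/6}\epsilon_j^{-2/3}\lesssim h^{2s+1}$.

There are $O(\log M)$ levels, and the omitted levels of $\phi$ have total squared norm $O(h^{2s+1})$. By (5.1), $\mathbb E\|\tilde\phi-\phi\|_\psi^2\lessapprox\eta^2$.

Fix a finite $\nu$-net of $\mathcal K$ in the uniform norm, and let $\psi^+\in\mathcal K$ minimize $\|\cdot-\tilde\phi\|_\psi$ over it. Then $\|\psi^+-\phi\|_\psi\le2\|\tilde\phi-\phi\|_\psi+C\nu$, so

$$\mathbb E\|\psi^+-\phi\|_\psi^2\lessapprox\eta^2.\tag{6.1}$$

This also holds when $\psi$ depends on earlier batches.

*Step 2: iteration.* Let $\psi_0=0$ and $\psi_{k+1}=\psi_k^+$. Write $Z_k=Y^{\psi_k}$ and $Z=Y^\phi$. Then

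$$\dot Z_{k+1}-\dot Z=[F_{\psi_{k+1}}(Z_{k+1})-F_{\psi_{k+1}}(Z_k)]+(0,f_{\psi_{k+1}-\phi}(Z_k))+[F_\phi(Z_k)-F_\phi(Z)].$$

Put

$$E_k=\sup_{t\le T}e^{-5\Lambda t}|Z_k(t)-Z(t)|,\qquad\Delta_k=\sup_{t\le T}\Big|\int_0^tf_{\psi_{k+1}-\phi}(Z_k)\,du\Big|.$$

Integration gives $E_{k+1}\le\frac15(E_{k+1}+2E_k)+\Delta_k$, that is, $E_{k+1}\le\frac12E_k+\frac54\Delta_k$. By (6.1), $\mathbb E\Delta_k^2\lessapprox\eta^2$. Take $\hat\phi=\psi_k$ with $k=\lceil(s+1)\log_2M\rceil$, and apply Minkowski's inequality. ∎

## 7. Lower bounds for trajectory prediction

### 7.1 Localization and a testing lemma

All kernels in this section have $\phi^A=0$, and we identify them with the scalar $\phi^E$.

By (A3), some pair, say $(1,2)$, has features in $U$ with positive probability. By (A1) and (A2), some point of $\operatorname{supp}\mu$ has $z_{12}\in\operatorname{int}U$ and $r_{1j}\ne r_{12}$ for all $j\ge3$. By continuity we can choose a neighborhood $\mathcal Y$ of this point, a time $t_*\in(0,T]$, and concentric closed balls $U_0\Subset U_1\Subset U_2\subset\operatorname{int}U$ with the following property. For every kernel in $\mathcal K$, every $Y_0\in\mathcal Y$ and every $t\le t_*$,

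$$z_{12}(t)\in U_0,\qquad z_{1j}(t)\notin U_2\ \ (j\ge3),\qquad\omega(t):=\langle x_{12}(t),x_{12}(0)\rangle\asymp1 .$$

Write $z^\phi(t)$ for $z_{12}(t)$ under $\phi$, so that $z^0$ describes free flight. Suppose $\phi,\phi+g\in\mathcal K$ and $g$ is supported in $U_2$. Lemma 2, applied to the force on agent 1, gives

$$\sup_{t\le T}|Y^{\phi+g}-Y^\phi|\gtrsim\Big|\int_0^{t_*}g(z^\phi(t))\,\omega(t)\,dt\Big|.\tag{7.1}$$

Let $\theta$ be a finite or infinite sequence of independent variables with density $\cos^2(\pi u/2)$ on $[-1,1]$. Let $\phi_\theta$ be linear in $\theta$, with $\phi_\theta\in\mathcal K$ whenever $\|\theta\|_\infty\le2$. Let $\mathbf Y$ consist of the $M$ training initial states and $Y_0\sim\mu(\cdot\mid\mathcal Y)$, all independent of $\theta$. We use a variant of Le Cam's argument, with the prior familiar from the van Trees inequality.

**Lemma 6.** *Let $b=b(\mathbf Y)$ satisfy $\|b\|_{\ell^2}\le1/10$. Suppose that:*

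*(i) given $(\mathbf Y,\theta)$, the laws of the data under $\phi_\theta$ and $\phi_{\theta+b}$ have total variation distance at most $1/10$ on average;*

*(ii) with probability at least $1/2$, the trajectories from $Y_0$ under these two kernels are at uniform distance at least $2\eta$.*

*Then $\mathcal R_M\ge\mu(\mathcal Y)\eta^2/10$.*

*Proof.* The square root of the prior density has a derivative of $L^2$ norm $\pi/2$. By subadditivity of the squared Hellinger distance, $(\mathbf Y,\theta)$ and $(\mathbf Y,\theta+b)$ are within $\pi/20$ in total variation.

Let $\mathcal D$ be data generated by $\phi_\theta$. By (i), the triples $(\mathbf Y,\theta,\mathcal D)$ and $(\mathbf Y,\theta+b,\mathcal D)$ are within $3/10$ in total variation. Suppose a predictor misses $Y^{\phi_\theta}$ by at least $\eta$ with probability $p$. It then misses $Y^{\phi_{\theta+b}}$ by at least $\eta$ with probability at most $p+3/10$. By (ii), $2p+3/10\ge1/2$, so $p\ge1/10$. ∎

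Put $g=\phi_b$. We verify (i) in one of two ways.

- **High noise:** $\sigma\ge M^{-s/D}$, so $\sigma^2=M\nu$. Here $b$ will depend only on $Y_0$. By Lemma 2 and (3.1), the mean Kullback–Leibler divergence is $O(M\|g\|^2/\sigma^2)$. By Pinsker's inequality, (i) holds if $\|g\|^2\le c\nu$ with $c$ small.
- **Low noise:** $\sigma<M^{-s/D}$ and $L=1$, so $Mh^D=1$. Call the points $z_{ij}^{(m)}(0)$ *sites*. Condition (i) holds if $g$ vanishes at every site.

Fix a smooth $\beta\ge0$, supported in $(-1,1)^D$, whose integer translates sum to one. At a scale $\rho$, put $\beta_k(z)=\beta(z/\rho-k)$ and call $\rho(k+(-1,1)^D)$ the *cell* $k$. We use only cells meeting $U_1$. For small $\rho$ they lie in $U_2$. Below, $\kappa>0$ is a constant small enough that all kernels are admissible.

### 7.2 Optimality of the rates

**Theorem 7.** *Suppose $L=1$ or $\sigma\ge M^{-s/D}$.*

*(a) For every feature map, $\mathcal R_M\gtrsim h^{2s+1}$.*

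*(b) If $\mathcal V$ has $D-1$ conserved features, then $\mathcal R_M\gtrsim(h/\log M)^{2s+\gamma}$.*

*Proof of (a).* Let $\rho=c_1h$ and $\phi_\theta=\kappa\rho^s\sum_k\theta_k\beta_k$. Since $s\ge1$, Lemma 2 gives $|z^{\phi_\theta}(t)-z^0(t)|\le C_1\rho$, with $C_1$ independent of $c_1$.

Let $\Gamma$ be the set of cells within distance $C_1\rho$ of the Lipschitz curve $z^0([0,t_*])$. Then $|\Gamma|\lesssim1/\rho$. At low noise, delete from $\Gamma$ every cell containing a site. Put $b=c_2\sqrt\rho\,\mathbf 1_\Gamma$. For small $c_2$ we have $\|b\|_{\ell^2}\le1/10$ and $\|g\|^2\le c\nu$. Thus (i) holds in both regimes.

The function $g$ is nonnegative. Moreover $g(z^{\phi_\theta}(t))=c_2\kappa\rho^{s+1/2}$, unless we are at low noise and a site lies within $O(\rho)$ of $z^0(t)$. For each $t$ this exception has probability $O(M\rho^D)=O(c_1^D)$, which is at most $1/4$ for small $c_1$. By Markov's inequality, with probability at least $1/2$ the exceptional times fill at most half of $[0,t_*]$. Now (7.1) gives (ii) with $\eta\asymp h^{s+1/2}$. ∎

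*Proof of (b).* We perturb the kernel on a thin tube that contains the whole feature curve. A random background at a coarser scale hides this perturbation even from exact observations.

Put $\rho=h/\log M$ and define $\epsilon$ by $\epsilon^{2s+D-1}=\rho^{2s+D}$. Then $\rho^{4/3}\le\epsilon\le\rho$ and $\epsilon^{2s}=\rho^{2s+\gamma}$. Let $\chi$ be a smooth cutoff equal to one on $U_0$ and supported in $U_1$. Let $\tilde\beta$ be the analogue of $\beta$ on $\mathbb R^{D-1}$. Define

$$\phi_\theta=\kappa\epsilon^s\chi\sum_l\theta_l\,\tilde\beta(\Pi/\epsilon-l)+\sum_k\zeta_k,\qquad\zeta_k(z)=\kappa\rho^s\beta_k(z)\sum_{\alpha\in\mathbb N_0^D}\theta_{k\alpha}\Big(\frac{z/\rho-k}2\Big)^\alpha .$$

For $\|\theta\|_\infty\le2$, the power series and each of their derivatives in the variable $z/\rho-k$ are uniformly bounded on the cell. Hence $\phi_\theta\in\mathcal K$.

*Step 1: the trajectory stays in a tube.* The $\zeta_k$ are independent and centered, and $(\rho^{-s-D/2}\zeta_k)_k$ is a local system at scale $\rho$. By (5.1) and Proposition 4(a) with $\psi=0$ and $n\asymp\rho^{-D}$,

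$$\mathbb E\Big\|\sum_k\zeta_k\Big\|_0^2\lessapprox\mathbb E\sum_k\langle Q_0\zeta_k,\zeta_k\rangle\lessapprox\rho^{2s+1}\le\rho^{1/3}\epsilon^2 .$$

The rest of $\phi_\theta$ is uniformly $O(\epsilon)$. By Lemma 2, with probability $1-o(1)$,

$$|z^{\phi_\theta}(t)-z^0(t)|\lesssim\epsilon,\qquad|\Pi(z^{\phi_\theta}(t))-\Pi(z^0(0))|\le C_2\epsilon\qquad(t\le t_*).\tag{7.2}$$

*Step 2: the perturbation.* Only boundedly many of the functions $\tilde\beta(\cdot/\epsilon-l)$ are nonzero somewhere within $C_2\epsilon$ of $\Pi(z^0(0))$. Set $b_l=c_2$ for these and $b_l=0$ for the others, with $\sum b_l^2\le1/400$.

The resulting function $g_0$ is $O(\epsilon^s)$. Its support $\Sigma$ has volume $O(\epsilon^{D-1})$, because $\Pi$ is a submersion. On the event (7.2), $g_0(z^{\phi_\theta}(t))=c_2\kappa\epsilon^s$ for all $t\le t_*$.

At high noise take $b_{k\alpha}=0$. Then $\|g_0\|^2\lesssim\rho^{2s+D}=o(\nu)$, and Lemma 6 with (7.1) finishes the proof. From now on assume low noise, so that $M\rho^D=(\log M)^{-D}$.

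*Step 3: spacing of the sites.* Since $\mathcal V$ is symmetric, we index sites by snapshots and unordered pairs. Call two sites *neighbors* if they are within $2\sqrt D\rho$. Let $\mathcal G$ be the event that, for each site $z_a\in\Sigma$:

- this site and its neighbors all come from distinct snapshots;
- all its neighbors are at distance at least $M^{-2}$ from it.

Take two different pairs $\{i,j\}$ and $\{i',j'\}$ in one snapshot, with $j'\notin\{i,j\}$. If their features lie in $U$ within $O(\rho)$ of each other, then (A2) confines $x_{j'}$, given the other variables, to a spherical shell of thickness $O(\rho)$. The probability that this happens and $z_{ij}\in E$ is therefore $O(|E|\rho)$. A union bound gives

$$\mathbb P(\mathcal G^c)\lesssim M\epsilon^{D-1}\big(\rho+M\rho^{D+1}+M^{1-2D}\big)=o(1).$$

For a site $z_a\in\Sigma$, put

$$w_a=\prod_{c\text{ neighbor of }a}\frac{5\sqrt D\rho}{|z_a-z_c|}.$$

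Each factor is at least one. Condition on $Y_0$ and on the snapshot containing $a$. Independence of the other snapshots gives

$$\mathbb E[w_a^2\mathbf 1_{\mathcal G}\mid\cdot\,]\le\Big(1+C\int_{M^{-2}\le|z|\le2\sqrt D\rho}\frac{\rho^2}{|z|^2}\,dz\Big)^M\le e^{CM\rho^D\log M}\lesssim1.\tag{7.3}$$

*Step 4: hiding the perturbation.* Work on $\mathcal G$. In cell $k$, use the coordinate $y=z/\rho-k$ and define

$$u_k(y)=\sum_{a:\,z_a\in\Sigma}g_0(z_a)\prod_{c\ne a}\frac{\langle y-y_c,\,y_a-y_c\rangle}{|y_a-y_c|^2},$$

where $a$ and $c$ range over the sites in the cell. This polynomial agrees with $g_0$ at every site in the cell.

The norm $\|\sum_\alpha c_\alpha(y/2)^\alpha\|_*=\sum_\alpha|c_\alpha|$ is submultiplicative and dominates the supremum on the cell. Each linear factor above has norm at most $3\sqrt D/|y_a-y_c|$. If the cell contains $n$ sites, the product indexed by $a$ has norm at most $(3/5)^{n-1}w_a$. Since $n(3/5)^{2n-2}\le1$, Cauchy–Schwarz yields

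$$\|u_k\|_*^2\lesssim\epsilon^{2s}\sum_{z_a\in\Sigma\,\cap\,\text{cell }k}w_a^2 .\tag{7.4}$$

Let $b_{k\alpha}$ be the coefficients of $-u_k/(\kappa\rho^s)$ in the basis $(y/2)^\alpha$. Then $g=g_0-\sum_k\beta_ku_k$ vanishes at every site. By (7.3) and (7.4),

$$\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_{k,\alpha}b_{k\alpha}^2\Big]\lesssim(\epsilon/\rho)^{2s}M\epsilon^{D-1}=M\rho^D=o(1).$$

Reset $b=0$ if $\mathcal G$ fails or $\|b\|_{\ell^2}>1/10$. This happens with probability $o(1)$, and (i) holds.

It remains to check that the correction does not cancel the effect of $g_0$. On the event (7.2), its value at $z^{\phi_\theta}(t)$ involves only sites within $O(\rho)$ of $z^0(t)$. By (7.3) and (7.4), its mean square on the intersection of this event with $\mathcal G$ is $O(\epsilon^{2s}M\rho^D)=o(\epsilon^{2s})$, uniformly in $t$. So, with probability $1-o(1)$, the integral in (7.1) is at least $c\epsilon^s$. Lemma 6 gives $\mathcal R_M\gtrsim\epsilon^{2s}$. ∎

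### 7.3 Noiseless trajectories observed at several times

Exact states at later times carry information about integrals of the kernel, and Theorem 7 does not cover them. For displacement and anticipation features we can treat such data at any polynomial precision. We use the following small ball inequality [11, Corollary 2.4]: if $R$ is a matrix and $\theta$ has independent uniform $\pm1$ entries, then for every vector $y$,

$$\mathbb P\big(|R\theta-y|<\tfrac12\|R\|_{\rm HS}\big)\le2\exp\big(-c\|R\|_{\rm HS}^2/\|R\|_{\rm op}^2\big),\tag{7.5}$$

where $c>0$ is absolute.

**Theorem 8.** *Consider displacement or anticipation features, with $s\ge2$, $\sigma=0$ and any fixed $L$. Suppose the initial states are exact and all other observations are rounded to multiples of $M^{-K}$, for any fixed $K\ge s+1$. Then $\mathcal R_M\approx M^{-(2s+1)/D}$.*

*Proof.* Rounding adds $O(M^{-2K})\|e\|^2$ to (4.1). This amounts to replacing $\sigma^2$ there by $M^{1-2K}\le h^{2s}$, so the proofs of Lemma 3 and Theorem 5 give the upper bound.

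For the lower bound, let $\rho=h/(\log M)^{C_3}$ and $\phi_\theta=\kappa\rho^s\sum_k\theta_k\beta_k$, now with independent uniform signs. Define a linear map into $L^2(\mu;\mathbb R^{dN})$ by integrating along free flight:

$$(R\theta)(Y_0)=\int_0^{t_*}f_{\phi_\theta}(Y^0(t))\,dt .$$

The field $f_{\phi_\theta}$ has Lipschitz constant $O(\rho^{s-1})$ on $B$, and $|Y^{\phi_\theta}-Y^0|\lesssim\rho^s$. Therefore

$$V^{\phi_\theta}(t_*)-V(0)=R\theta+O(\rho^{2s-1}).\tag{7.6}$$

For $Y_0\in\mathcal Y$, the numbers $\int_0^{t_*}\beta_k(z^0(t))\,dt$ sum to $t_*$, and only $O(1/\rho)$ of them are nonzero. Since $\omega\asymp1$, Cauchy–Schwarz gives $\|R\|_{\rm HS}^2\gtrsim\rho^{2s+1}$.

Take $n=\lceil M\log^2M\rceil$, and apply (5.1) and Proposition 4(b) or (c) to the local system $(\rho^{-D/2}\beta_k)$. This gives

$$\|R^*R\|_{(n)}\lessapprox(\rho/h)^{1/3}\rho^{2s+1},$$

with a logarithmic power independent of $C_3$. Choose $C_3$ so large that $\|R^*R\|_{(n)}\le\frac12\|R\|_{\rm HS}^2$. Project away the $n$ leading left singular vectors of $R$, and call the result $R'$. Then

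$$\|R'\|_{\rm HS}^2\ge\tfrac12\|R\|_{\rm HS}^2\ge n\|R'\|_{\rm op}^2 .$$

By (7.5) applied to $R'$, any fixed ball in $L^2(\mu)$ of radius $c\rho^{s+1/2}$ contains $R\theta$ with probability at most $2e^{-cn}$.

Given the training initial states, the rounded data take at most $e^{CM\log M}$ values. So does the predicted function $Y_0\mapsto\widehat V(t_*)-V(0)$. By a union bound, it is at distance at least $c\rho^{s+1/2}$ from $R\theta$ with probability $1-o(1)$. The remainder in (7.6) is negligible because $s\ge2$. ∎

## 8. Applications

The table gives the exponent $a$ in $\mathcal R_M\approx M^{-a}$, obtained from Theorems 5 and 7, next to the exponent proved for the kernels in [1].

| Features | $D$ | Exponent in [1] | Prediction, fixed $\sigma>0$ | Prediction, $\sigma=0$, $L=1$ |
|---|---|---|---|---|
| $x_{ij}$ | $d$ | $\frac{2s}{2s+d}$ | $\frac{2s+1}{2s+d}$ | $\frac{2s+1}{d}$ |
| $(r_{ij},q_{ij})$, $s\ge2$ | 2 | $\frac{s}{s+1}$ | $\frac{2s+1}{2s+2}$ | $s+\frac12$ |
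| $(r_{ij},\lvert v_{ij}\rvert)$ | 2 | $\frac{s}{s+1}$ | $\frac{2s}{2s+1}$ | $s+\frac{s}{2s+1}$ |
| $(r_{ij},q_{ij},\lvert v_{ij}\rvert)$ | 3 | $\frac{2s}{2s+3}$ | $\frac{s}{s+1}$ | $\frac{s(2s+3)}{3(s+1)}$ |

In the third row, free flight conserves $|v|$. In the fourth it conserves $|v|$ and the squared angular momentum $r^2|v|^2-q^2$. For general $D$, take $d=D$. Displacement features then attain the left end of (1.3). The features $(r,|v^1|,\dots,|v^{D-1}|)$, built from coordinates of the relative velocity, attain the right end.

We now verify Assumption 1 in these examples. Choose $U$ inside the region where $r>0$, every speed used as a feature is positive and, in the fourth row, $|q|<r|v|$. Then $\mathcal V$ is a smooth submersion on $\mathcal V^{-1}(U)$, which gives (A2).

Let the agents be independent, with a common bounded, compactly supported density that is bounded below on a sufficiently large ball. This gives (A1). Conditionally on $y_1$, the forces on agent 1 are independent and identically distributed, so their cross terms have nonnegative expectation, as in [2, Lemma 2.8]. Hence

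$$\mathbb E_\mu|f_g|^2\ge\frac{N-1}{N^2}\,\mathbb E_\mu\big|g^E(z_{12})x_{12}+g^A(z_{12})v_{12}\big|^2 .$$

Every point of $U$ is the value of $\mathcal V$ at a pair state where $x_{12}$ and $v_{12}$ are linearly independent. By compactness and the submersion property, the right side is at least $c_0\|g\|^2$. This is (A3).

## 9. Conclusion and further directions

The guarantee for predicted trajectories in [1] can be improved polynomially for every feature map satisfying Assumption 1, and (1.3) gives the exact extremes of this improvement. Which extreme occurs depends on how the dynamics moves through feature space. Two models with the same number of variables and the same smoothness can have different prediction rates.

Several questions remain. Our estimator uses $\mu$ and searches a finite net, so it is not computationally efficient. We have not optimized the logarithms or the dependence on $N$ and $T$. For anticipation features with $1\le s<2$ we have only (1.3). For nearly exact observations at several times, the only lower bound proved here is Theorem 8, and the rate for conserved features may be different in that regime.

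## Appendix A. Proof of the spectral estimates

The term $h\|g\|^2$ in $Q_\psi$ contributes $O(nh)$ to $\|G\|_{(n)}$. It therefore suffices to treat one pair, say $(1,2)$, whose indices we omit. Let $\Phi_\tau$ be the flow of $\psi$.

For $E\subset U$, let $G^E$ be the matrix of this pair's quadratic form with $g$ replaced by $g\mathbf 1_E$. For $\tau_1\le\tau_0$, let $\mathfrak m_{E,\tau_1}$ be the image of Lebesgue measure on $B\times[0,\tau_1]$ under

$$(Y,\tau)\mapsto\big(z(Y),z(\Phi_\tau Y)\big),$$

restricted to $E\times U$. Cut every $I\in\mathcal I$ into $O(1/\tau_1)$ pieces of length at most $\tau_1$. Cauchy–Schwarz and the density bound of Section 3.1 give $G^E\preceq C\tau_1^{-1}\widetilde G$, where

$$|\widetilde G_{\alpha\beta}|\lessapprox\int\big(|e_\alpha(z)||e_\beta(z')|+|e_\beta(z)||e_\alpha(z')|\big)\,d\mathfrak m_{E,\tau_1}.\tag{A.1}$$

In particular,

$$\operatorname{Tr}G^E\lessapprox\epsilon^{-D}\,\mathfrak m_{E,\tau_0}\{|z-z'|\le C\epsilon\}.\tag{A.2}$$

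Splitting the measure in (A.1) splits $\widetilde G$ into matrices obeying the corresponding entrywise bounds. Up to logarithms:

- a part with density $k$ has Hilbert–Schmidt norm at most $\|k\|_{L^2}$, and operator norm at most that of the integral operator with kernel $k$;
- a part of total mass $\vartheta$ has Hilbert–Schmidt norm at most $\epsilon^{-D}\vartheta$.

We also use a consequence of the Lipschitz bounds. If two states in a bounded set have equal positions, and their velocities differ by $\Delta V$, then their positions at time $\tau$ differ by

$$\tau\Delta V+O(\tau^2|\Delta V|).\tag{A.3}$$

### A.1 General features

Put $p=r^2/2$, and vary the initial velocity $v_2$ along the line $v_2+ax_{12}/r$. By (A.3),

$$p(\tau;a)-p(\tau;a')=(a-a')\,\tau\,(r+O(\tau)).$$

Since $r\ge R_0$ and $\tau_0$ is small, the condition $|p(\tau)-p(0)|\lesssim\epsilon$ confines $a$ to a set of length $O(\epsilon/\tau)$. By (A2), this condition holds whenever $z,z'\in U$ and $|z-z'|\le C\epsilon$. Fubini's theorem and (A.2) give

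$$\operatorname{Tr}G^U\lessapprox\epsilon^{-D}\int_0^{\tau_0}\min\{1,\epsilon/\tau\}\,d\tau\lessapprox\epsilon^{1-D}.$$

Together with $\|G\|_{\rm op}\lessapprox1$, which follows from (5.1), this proves (a).

### A.2 Displacement features

By (A.3), the map $v_2\mapsto x_{12}(\tau)$ multiplies distances by at least $\tau/2$. Also $|x_{12}(\tau)-x_{12}(0)|\le C\tau$. Thus $\mathfrak m_{U,\tau_0}$ has density at most

$$C\int_{|z-z'|/C}^\infty\tau^{-D}\,d\tau\lesssim|z-z'|^{1-D}.$$

The part with $|z-z'|\le h$ has operator norm $O(h)$ by Schur's test. The rest has $L^2$ norm $\lessapprox h^{1-D/2}$. This proves (b).

### A.3 Anticipation features

Use the coordinates $(p,q)$, which are bi-Lipschitz equivalent to $(r,q)$ on $U$. Along the flow,

$$\dot p=q,\qquad\dot q=A(Y):=|v_{12}|^2+\langle x_{12},f_\psi(Y)_2-f_\psi(Y)_1\rangle .$$

Since $s\ge2$ and $\psi$ vanishes for $r<R_0$, both $A$ and the flow are $C^2$, with uniform bounds on bounded sets.

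*Step 1: rigid rotations.* Let $\Omega$ be an antisymmetric matrix. Adding $w\Omega x_i$ to every velocity $v_i$ changes no $r_{ij}$ and no $q_{ij}$. Thus $f_\psi$ is affine in $w$, whatever $\psi$ is. At every state,

$$\nabla^2A(Y)\big[(0,\Omega X),(0,\Omega X)\big]=2|\Omega x_{12}|^2.\tag{A.4}$$

For a state $Y$ with $r\ge R_0$, choose $\Omega$ measurably in $x_{12}$, with $\|\Omega\|_{\rm op}=1$ and $|\Omega x_{12}|=r$. Define $Y_{a,w}$ by adding $w\Omega x_i$ to every $v_i$, and adding $ax_{12}/r^2$ to $v_2$. This keeps $p$ fixed and replaces $q$ by $q+a$.

Each map $Y\mapsto Y_{a,w}$ preserves Lebesgue measure. So an integral over $B$ can be bounded by an integral over a larger ball $B'$ of averages over $(a,w)\in[0,1]^2$, or of averages over $w\in[0,1]$ with $a=0$.

Regard $p,q,A$ as functions of $(\tau,a,w)$, evaluated at $Y'=\Phi_\tau Y_{a,w}$, for $a,w\in[-1,2]$. We have $\partial_wY'=(0,\Omega X')+O(\tau)$ and $\partial_w^2Y'=O(\tau)$. Applying (A.4) at $Y'$ gives

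$$A_{ww}=2r^2+O(\tau)\ge R_0^2\qquad(\tau\le\tau_0).\tag{A.5}$$

*Step 2: a trace bound.* Suppose $E\subset\{|q|\le2\delta\}$. For fixed $Y$ and $\tau$, put

$$\bar q=\frac{p(\tau)-p(0)}\tau=q(Y)+a+\int_0^\tau\Big(1-\frac u\tau\Big)A\,du,\qquad\bar A=\frac{q(\tau)-q(0)}\tau=\frac1\tau\int_0^\tau A\,du .$$

The set in (A.2) requires

$$|q(Y)+a|\le2\delta,\qquad|\bar q|\lesssim\epsilon/\tau,\qquad|\bar A|\lesssim\epsilon/\tau .$$

By (A.5), $\bar A_{ww}\ge R_0^2$. So the first and third conditions define a subset of $[0,1]^2$ of area $O(\delta\sqrt{\epsilon/\tau})$.

Next, $\bar q-q(Y)-a$ is $O(\tau)$ in $C^2$. Each level set of $\bar q$ meeting $[0,1]^2$ is therefore a graph $a=a(w)$ over $[0,1]$, with $a',a''=O(\tau)$. Along it, the second derivative of $\bar A$ is at least $R_0^2/2$. Since $\bar q_a\asymp1$, the second and third conditions define a set of area $O((\epsilon/\tau)^{3/2})$. Hence

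$$\operatorname{Tr}G^E\lessapprox\epsilon^{-2}\int_0^\infty\min\{\delta,\epsilon/\tau\}\sqrt{\epsilon/\tau}\,d\tau=4\sqrt\delta/\epsilon.\tag{A.6}$$

*Step 3: a Hilbert–Schmidt bound.* Let $E=U\cap\{\delta\le|q|<2\delta\}$ be nonempty. Take $a=0$ and $\tau_1=c\delta$, with $c$ small enough that $6\tau_1\le\tau_0$ and $\delta/2\le|q|\le3\delta$ up to time $6\tau_1$.

For $Y\in B'$ with $z(Y)\in E$, let $k_Y$ be the image of $d\tau\,dw$ on $[0,\tau_1]\times[0,1]$ under $(p,q)$. Rotation does not change $z(Y)$. So $\mathfrak m_{E,\tau_1}$ is dominated by the integral, over these $Y$, of the point mass at $z(Y)$ tensored with $k_Y$.

Write $p_0=p(Y)$, and fix an attained value $p_1\ne p_0$. Then $|p_1-p_0|\le3c\delta^2$. For every $w\in[0,1]$, the value $p_1$ is reached at a unique time $\tau(w)\le6\tau_1$, and $\tau(w)\asymp|p_1-p_0|/\delta$. We have $p_w,p_{ww}=O(\tau^2)$ and $q_w=O(\tau)$. Implicit differentiation gives

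$$\tau'=-\frac{p_w}q=O(c\tau),\qquad\tau''=-\frac{p_{ww}+2q_w\tau'+A\tau'^2}q=O(c\tau).$$

For $\mathsf q(w)=q(\tau(w),w)$ and small $c$, (A.5) then yields

$$\mathsf q''=q_{ww}+2A_w\tau'+A_\tau\tau'^2+A\tau''\ge R_0^2\tau-O(c\tau)\gtrsim|p_1-p_0|/\delta .$$

If $w_*$ minimizes $\mathsf q$ on $[0,1]$, it follows that $|\mathsf q'(w)|\gtrsim|w-w_*|\,|p_1-p_0|/\delta$.

Separate off the part of $k_Y$ where $|p_1-p_0|\le h^4\delta$ or $|w-w_*|\le h^4$. Since $d\tau\le2\,dp_1/\delta$, its mass is $O(h^4)=O(\epsilon^2)$. The function $\mathsf q$ is at most two-to-one, so the remaining part has a density $k'_Y$ with

$$\|k'_Y\|_{L^2}^2\lesssim\frac1{\delta^2}\iint\frac{dw\,dp_1}{|\mathsf q'(w)|}\lesssim\frac1\delta\iint\frac{dw\,dp_1}{|w-w_*|\,|p_1-p_0|}\lessapprox\frac1\delta .$$

The integrals here run over the retained region. Since $|E|\lesssim\delta$, Jensen's inequality and (A2) show that the corresponding part of $\mathfrak m_{E,\tau_1}$ has $L^2$ norm $\lessapprox1$. Both parts thus contribute $\lessapprox1$ to $\|\widetilde G\|_{\rm HS}$, and

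$$\|G^E\|_{(n)}\lessapprox\sqrt n/\delta.\tag{A.7}$$

*Step 4: summation.* Partition $U$ into $\{|q|<\epsilon\}$ and the $O(\log M)$ nonempty sets of Step 3 with $\delta=2^k\epsilon$, $k\ge0$. By Cauchy–Schwarz, $G^U\preceq C\log M\sum_EG^E$. The first set contributes $\lessapprox\epsilon^{-1/2}\lesssim\epsilon^{-2/3}$ by (A.6). For every other set, (A.6) and (A.7) give

$$\|G^E\|_{(n)}\lessapprox(\sqrt\delta/\epsilon)^{2/3}(\sqrt n/\delta)^{1/3}=n^{1/6}\epsilon^{-2/3}.$$

This proves (c). ∎
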